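# How Far Does the Double Robustness of Treatment Changes Extend?

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression of outcome changes on treatment changes is consistent if a time-constant confounder is additive in either the treatment or the outcome equation, provided that shocks are strictly exogenous and the effect is linear and stable over time (Huber, 2026). This paper studies how far linearity and stability can be relaxed without a completeness condition. We consider $T$ periods, a continuously distributed treatment, and additive outcome unobservables. If the treatment-side assumption is only that changes are exogenous, a vector space of time-constant dose-response functions $m$ is identified in every design only if its members solve one differential equation $p(\partial)m''=0$ with $\deg p\le T-2$. The converse holds if the polynomial $p$ has only real roots. In particular, polynomials of degree $T-1$ are identified and those of degree $T$ are not. Under Huber's full additive treatment model, two periods still fail for quadratics. Three periods, however, identify time-varying polynomials of any degree, given finite moments. They also identify arbitrary continuous, time-varying responses on the support of the treatment, if the treatment path is bounded below and has a positive density on a convex support. Both results hold for all periods but at most one, and this exception cannot be removed.

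## 1 Introduction

Panel data offer two ways of differencing out a time-constant confounder. If it is additive in the outcome equation, it cancels from outcome changes. If it is additive in the treatment equation, it cancels from treatment changes, which can then serve as instruments, as in Hausman and Taylor (1981) and Arellano and Bover (1995). Huber (2026, Proposition 5) shows that two-way fixed effects (TWFE) regression needs only one of the two restrictions. This double robustness (DR) requires an effect that is linear in the treatment and the same in both periods, and he shows that TWFE loses the property otherwise. Argañaraz, de Chaisemartin, and Lei (2026) document a related bias under time-varying effects.

These negative findings concern one estimator. This paper asks what any estimator could achieve. We retain a useful feature of the linear result, namely that it needs no assumption on how well changes predict levels. Nonparametric instrumental-variables methods, in contrast, usually assume completeness (Newey and Powell, 2003).

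We first keep only the implication of the treatment model that Huber's proof uses: treatment changes are independent of the outcome unobservables. A family of time-constant responses, linear in its parameters, can then be identified in every continuous design only if it solves a constant-coefficient differential equation of order at most $T$. With two periods, only linear responses qualify, so Huber's restriction is optimal. With three, one may add either a quadratic term or one exponential term. A logarithmic term does not qualify for any $T$. For polynomials of degree $T-1$, we give a linear generalized method of moments (GMM) estimator that is doubly robust and reduces to TWFE when $T=2$.

We then use Huber's additive treatment model in full. With two periods, a zero effect can still be indistinguishable from a quadratic one. With three periods, the limit on nonlinearity disappears and effects may also vary over time. In all periods but at most one, we identify polynomial responses of any degree under moment conditions. The same holds for arbitrary continuous responses when the treatment path is bounded below and has a positive density on a convex support.

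Arkhangelsky and Imbens (2022) develop DR identification in panels using a known sufficient statistic for the confounder, which is not assumed here. A trade-off between periods and parameters is familiar from random coefficient models, see Chamberlain (1992), Graham and Powell (2012), and Chernozhukov et al. (2026). D'Haultfœuille, Hoderlein, and Sasaki (2023) identify a random coefficient polynomial model of order $T-1$ from repeated cross-sections. Our lower bound holds even though all units share one response function, and it restricts the shape of that function as well as its number of parameters.

Section 2 sets out the framework. Section 3 considers exogenous treatment changes, and Section 4 the additive treatment model. Section 5 concludes. The Appendix contains the construction behind the lower bounds of Section 3.

## 2 Causal Framework and Identifying Assumptions

We observe treatments $D=(D_1,\dots,D_T)$ and outcomes $Y=(Y_1,\dots,Y_T)$, with $T\ge2$. Let $S=D_1$ be the initial level and $Z_t=D_t-D_1$ the cumulative change, so that $Z_1=0$. The vector $Z=(Z_2,\dots,Z_T)$ carries the same information as all treatment changes together. Covariates are suppressed. Potential outcomes are

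$$
Y_t(d)=m_t(d)+\eta_t,\qquad Y_t=Y_t(D_t). \tag{1}
$$

We call $m_t$ the response, and call it time-constant if $m_t=m$ for all $t$. The distribution of $\eta_t$ may vary with $t$, which allows for period effects. The response determines Huber's estimand, the average effect of a treatment change of size $\nabla d$:

$$
\Delta_t(\nabla d)=E[m_t(D_{t-1}+\nabla d)-m_t(D_{t-1})]. \tag{2}
$$

The following assumption is maintained throughout.

**Assumption 1 (Regularity).** $D$ has a Lebesgue density on $\mathbb R^T$, each $m_t:\mathbb R\to\mathbb R$ is continuous, and $E|\eta_t|<\infty$.

We consider three restrictions on the unobservables.

- **Model B (fixed effect in the treatment).** $D_t=U+W_t$ and $(U,\eta_t)\perp(W_1,\dots,W_T)$ for each $t$.
- **Model C (exogenous changes).** $\eta_t\perp Z$ for each $t$.
- **Model F (fixed effect in the outcome).** $\eta_t=A+V_t$ and $V_t\perp(A,D)$ for each $t$.

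Models B and F are routes (i) and (ii) of Huber's DR result, written for $T$ periods. As in his formulation, independence is imposed period by period. Model B implies Model C.

A *structure* consists of responses and a joint distribution of treatments and unobservables. Two structures are *observationally equivalent* if they generate the same distribution of $(Y,D)$. We denote their responses by $m_t$ and $\tilde m_t$ and put $h_t=m_t-\tilde m_t$. Viewed as functions of the data, their residuals satisfy $\tilde\eta_t-\eta_t=h_t(D_t)$, so $h_t(D_t)$ is integrable.

A family of responses is *DR-identified under C or F* if every $h_t$ is constant whenever two observationally equivalent structures have responses in the family and each satisfies at least one of the two models. The definition for "B or F" is analogous. It covers every design, that is, every distribution of $D$ allowed by the stated assumptions. If it fails, no estimator is consistent in all such designs under both models.

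## 3 Double Robustness with Exogenous Treatment Changes

In this section, responses are time-constant. Under either Model C or Model F, $E[\eta_t-\eta_1\mid Z]$ is constant. Observational equivalence therefore requires constants $\tau_t$ such that

$$
E[h(S+Z_t)-h(S)\mid Z]=\tau_t,\qquad t=2,\dots,T. \tag{3}
$$

For each value of $Z$, these are $T-1$ linear restrictions on the distribution of $S$. Whether they can be met depends on the space of increments

$$
\mathcal H=\operatorname{span}\{h(\cdot+a)-h:\ a\in\mathbb R\}.
$$

Let $\partial$ denote differentiation. Define the *order* $r(h)$ as the smallest degree of a nonzero polynomial $p$ with $p(\partial)h''=0$. Set $r(h)=\infty$ if $h$ is not smooth or no such $p$ exists. Linear functions have order zero, polynomials of degree $k\ge1$ have order $k-1$, and $e^{\alpha d}$ has order one for $\alpha\ne0$.

The order equals the dimension of $\mathcal H$ modulo constants. To see this, recall that a finite-dimensional translation-invariant space of continuous functions on $\mathbb R$ is the solution space of a homogeneous linear differential equation with constant coefficients (Anselone and Korevaar, 1964). Applied to the span of $h$ and $\mathcal H$, this shows that $\dim\mathcal H<\infty$ implies $r(h)<\infty$. If $r(h)<\infty$, Taylor expansion in $a$ gives $\mathcal H=\operatorname{span}\{h',h'',\dots\}$. Differentiation maps this space onto $\operatorname{span}\{h'',h''',\dots\}$, which has dimension $r(h)$, and only constants lie in its kernel.

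We call a nonconstant $h$ of finite order *purely oscillating* if the minimal differential equation of $h'$ has no real characteristic root. If there is a real root $\alpha$, then $\mathcal H$ contains the positive function $e^{\alpha d}$.

**Proposition 1 (Which responses can be told apart).** *Let $m$ and $\tilde m$ be continuous responses with a nonconstant difference $h$.*

*(i) Suppose that $r(h)\le T-2$ and $h$ is not purely oscillating. Then two structures with these responses, each satisfying Model C or Model F, are never observationally equivalent.*

*(ii) Suppose that $r(h)\ge T-1$. Then some structure with response $m$ satisfying Model C is observationally equivalent to one with response $\tilde m$ satisfying Model F. The treatment can be taken bounded, with the density of $S$ given $Z$ between $1/2$ and $3/2$ times a fixed uniform density.*

*Proof.* (i) Suppose that (3) holds, and let $r=r(h)$. Choose a basis $1,v_1,\dots,v_r$ of the span of $\mathcal H$ and the constants, and write

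$$
h(s+a)-h(s)=c_0(a)+\sum_{j=1}^r c_j(a)v_j(s). \tag{4}
$$

The $c_j$ are analytic and vanish at zero, and $c_1,\dots,c_r$ are linearly independent.

Consider the $(r+1)\times r$ matrix with entries $c_j(z_t)$, for $t=2,\dots,r+2$ and $j=1,\dots,r$. Let $w_t(z)$ be the signed minor obtained by deleting row $t$, with $w_2=1$ if $r=0$. Then $\sum_t w_t(z)c_j(z_t)=0$ for $j\ge1$. No $w_t$ vanishes identically, by linear independence. Combining (3) and (4) with these weights gives

$$
\sum_{t=2}^{r+2}w_t(z)\{c_0(z_t)-\tau_t\}=0 .
$$

Since $Z$ has a density, this holds on a set of positive Lebesgue measure, and hence for all $z$ by analyticity. Setting $z_t=0$ makes $c_0(z_t)$ and all other weights vanish, while leaving $w_t$ unchanged. Therefore $\tau_t=0$ for $t=2,\dots,r+2$.

As $\dim\mathcal H\le r+1$, the $r+1$ functions $h(\cdot+z_t)-h$ span $\mathcal H$ for some $z$, and so for almost every $z$ by analyticity. By (3), every element of $\mathcal H$ then has conditional mean zero. This is impossible for $e^{\alpha S}$.

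(ii) Since $\mathcal H$ has dimension at least $T-1$ modulo constants, there is a $z^*$ such that $1$ and $h(\cdot+z_t^*)-h$, $t=2,\dots,T$, are linearly independent. They remain so on a sufficiently large compact interval. Proposition 6(a) in the Appendix provides $(A,S,Z)$, with $Z$ uniform on a ball and the stated density of $S$, such that $A-h(D_t)\perp Z$ for each $t$. Let the $V_t$ be standard normal and independent of everything else, and put

$$
Y_t=\tilde m(D_t)+A+V_t=m(D_t)+\{A-h(D_t)+V_t\}.
$$

The first representation satisfies Model F and the second Model C. ∎

Part (i) uses only the mean restriction (3), while part (ii) delivers the independence that the models require. The failure in (ii) is not due to collinearity: the density of $D$ is positive on an open connected set, so Model F alone would identify the response, up to a constant, on the range of each $D_t$. The construction also applies to $\log d$ on the positive half-line, because its translates and the constant are linearly independent on any interval.

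The exclusion in (i) cannot be dropped. If $S$ is uniform on $[0,2\pi]$ and independent of $Z$, then $\sin(D_t)\perp Z$ for every $t$, so the responses $\sin d$ and $0$ can be confused for any $T$. We do not classify purely oscillating differences further.

Proposition 1 determines which regression specifications can be doubly robust.

**Proposition 2 (Doubly robust families).** *A vector space of time-constant responses that is DR-identified under C or F is contained in the solution space of a single equation $p(\partial)m''=0$ with $p\neq0$ and $\deg p\le T-2$. It thus has at most $T-1$ parameters besides the intercept. Conversely, this solution space is DR-identified if $p$ has only real roots.*

*Proof.* By Proposition 1(ii), all members have order at most $T-2$. Let $h$ be a member of maximal order, let $p$ be the monic minimal polynomial of $h''$, and let $g$ be any member. The minimal polynomials of $(h+cg)''$, $c\in\mathbb R$, all divide the product of those of $h''$ and $g''$. Hence two values of $c$ share a minimal polynomial $\tilde p$, which then annihilates both $h''$ and $g''$. Thus $p$ divides $\tilde p$, and maximality gives $\tilde p=p$. So $p(\partial)g''=0$.

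For the converse, let $h$ be a nonconstant solution. Then $h'$ is annihilated by $\partial\,p(\partial)$, whose roots are real, and Proposition 1(i) applies. ∎

For $T=2$, the only maximal family is $\operatorname{span}\{1,d\}$. For $T=3$, the maximal families are exactly $\operatorname{span}\{1,d,d^2\}$ and $\operatorname{span}\{1,d,e^{\alpha d}\}$ with a given $\alpha\neq0$.

For polynomials, both directions can be strengthened. A fixed list of instruments attains the bound, and the failure above the bound does not depend on a special distribution of changes.

**Proposition 3 (One degree per period).**

*(i) Let $1\le k\le T-1$. Suppose that $m$ is a polynomial of degree at most $k$, that $D$ has finite moments of all orders, and that Model C or Model F holds. Then $m$, up to its intercept, and the period effects $\tau_t$ are the unique solution of*

$$
E\big[\psi(Z)\{Y_t-Y_1-\tau_t-m(D_t)+m(D_1)\}\big]=0 \tag{5}
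$$

*among polynomials of degree at most $k$. Here $t=2,\dots,T$, and $\psi$ runs over the monomials of degree at most $k^2$.*

*(ii) For every bounded distribution of $Z$ with a density, there are observationally equivalent structures with this distribution of changes, one satisfying Model F with a zero response and one satisfying Model C with a monic polynomial response of degree $T$. The latter has*

$$
\Delta_T(\nabla d)=E\prod_{t=1}^T(D_{T-1}+\nabla d-D_t), \tag{6}
$$

*which is nonzero for all but at most $T$ values of $\nabla d$.*

*Proof.* (i) The true parameters solve (5). Let $(h,\tau)$ be the difference of two solutions, with $\tau_1=0$. Suppose that $h$ has degree $j\ge1$ and leading coefficient $b$. With indices in $\{1,\dots,j+1\}$, define

$$
P=\prod_{t'<t}(Z_t-Z_{t'}),\qquad w_t=P\Big/\prod_{t'\ne t}(Z_t-Z_{t'}).
$$

These are polynomials in $Z$ of degrees $j(j+1)/2$ and $j(j-1)/2$. The formula for divided differences gives $\sum_t w_t=0$ and $\sum_t w_th(D_t)=bP$. Hence $R=bP-\sum_t w_t\tau_t$ is a nonzero polynomial in $Z$, and $Rw_t$ has degree $j^2$. Using $Rw_t$ as the instrument in period $t$ and summing gives $E[R^2]=0$, which is impossible because $Z$ has a density. So $h$ is constant, and $\psi=1$ gives $\tau=0$.

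(ii) Apply Proposition 6(b) to $Z/c$ for a large $c$. Then multiply $S$ by $c$ and $A$ by $c^T$, and replace $h$ by $c^Th(\cdot/c)$. Define the outcomes as in the proof of Proposition 1(ii). The function $H_z(a)=E[h(S+a)\mid Z=z]$ is a monic polynomial of degree $T$. It takes equal values at $z_1,\dots,z_T$, because the conditional distribution of $A-h(D_t)$ does not depend on $t$. These points are almost surely distinct, so $H_z(a)-\prod_t(a-z_t)$ is constant in $a$. This gives (6), a monic polynomial of degree $T$ in $\nabla d$. ∎

System (5) is linear and has full rank. With $n$ independent units and residuals of finite variance, GMM is therefore $\sqrt n$-consistent and asymptotically normal under either model. For $T=2$ and $k=1$, it is TWFE.

## 4 Double Robustness under the Additive Treatment Model

Model B is stronger than Model C, so the lower bounds above need not apply to it. The following example shows that with two periods, even a quadratic term remains out of reach.

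**Example 1 (Two periods do not identify a quadratic response).** Let $T=2$ and let $Z$ be uniform on $[1,2]$. Given $Z$, let $U,\xi,\zeta,Q$ be independent centered normal variables with variances $1/2$, $1/Z-1/2$, $Z-1$, and $3-Z$. Put $M=U+\xi$ and

$$
D_1=M-Z/2,\quad D_2=M+Z/2,\quad Y_1=Q-2U-\zeta,\quad Y_2=Q+2U+\zeta .
$$

Given $(\xi,Z)$, each of $Q\pm\zeta$ is $N(0,2)$ and independent of $U\sim N(0,1/2)$. Hence $(U,Y_t)\perp(\xi,Z)$ for each $t$, and Model B holds with $m=0$.

Given $D$, we have $2U\sim N(ZM,2-Z)$, where $ZM=(D_2^2-D_1^2)/2$. The half-difference and the average of the outcomes are therefore conditionally independent, with distributions $N(ZM,1)$ and $N(0,3-Z)$. The same distribution is generated by

$$
Y_t=D_t^2+A+V_t,\qquad A\mid D\sim N\big(-(D_1^2+D_2^2)/2,\ 2-Z\big),
$$

where $V_1,V_2$ are independent $N(0,2)$ variables that are independent of $(A,D)$. This is Model F with $m(d)=d^2$.

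With a third period, the additional content of Model B becomes decisive. That content is that the residual is related to the treatment level only through $U$, in the same way for every value of the changes.

Suppose that $D$ has finite moments of all orders, so that $U$ does too, and that the $\eta_t$ have finite variance. The map sending a polynomial $q$ to $w\mapsto E[q(U+w)]$ is a degree-preserving bijection. There is thus a polynomial $q_{tj}$ of degree at most $j$ with $E[q_{tj}(U+w)]=E[(\eta_t-\eta_1)(U+w)^j]$ for all $w$. Conditioning first on $(W_1,\dots,W_T)$ yields

$$
E\big[(\eta_t-\eta_1)S^j-q_{tj}(S)\mid Z\big]=0,\qquad j=0,1,2,\dots \tag{7}
$$

Under Model F, (7) holds with $q_{tj}(s)=E[V_t-V_1]s^j$. These restrictions are therefore doubly robust. The case $j=1$ corresponds to the covariance restriction behind the heteroskedasticity-based instruments of Lewbel (2012).

**Proposition 4 (Three periods identify polynomials of any degree).** *Let $T\ge3$ and let $D$ have finite moments of all orders. Consider two observationally equivalent structures, each satisfying Model B or Model F, with residuals of finite variance and polynomial responses of arbitrary degrees that may vary over time. Then $h_t$ is constant for all but at most one $t$. In particular, time-constant polynomial responses are DR-identified.*

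*Proof.* Suppose that two of the $h_t$ are nonconstant. Both models are invariant to relabeling periods, so we may assume that $h_2$ and $h_3$ have degrees $k_2,k_3\ge\max(1,\deg h_1)$. Subtract (7) for the two structures. For $t\in\{2,3\}$, there are then polynomials $q_{tj}$ of degree at most $j$, not depending on $z$, such that

$$
G_{tj}(s;z)=s^j\{h_t(s+z_t)-h_1(s)\}-q_{tj}(s)
$$

satisfies $E[G_{tj}(S;Z)\mid Z]=0$.

The homogeneous part of top degree of $h_t(s+a)-h_1(s)$ is

$$
L_t(s,a)=b_t(s+a)^{k_t}-b_t's^{k_t},\qquad b_t\neq0 .
$$

For $a\ne0$, its degree in $s$ is $n_t=k_t$ if $b_t\ne b_t'$, and $n_t=k_t-1$ otherwise. In both cases, $h_t(s+a)-h_1(s)$ has degree at most $n_t$ in $s$. If $n_t=0$, the restriction for $j=0$ makes $Z_t$ constant, contrary to Assumption 1. So $n_2,n_3\ge1$.

Take $G_{2j}$ for $j<n_3$ and $G_{3j}$ for $j<n_2$. These are $n_2+n_3$ polynomials in $s$ of degree less than $n_2+n_3$. If they were linearly independent, the constant $1$ would be a combination of them and would have conditional mean zero. The determinant of their coefficients therefore vanishes almost surely. It is a polynomial in $(z_2,z_3)$, so it vanishes identically.

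As $\lambda\to\infty$, we have $\lambda^{-k_t-j}G_{tj}(\lambda s;\lambda z)\to s^jL_t(s,z_t)$. Linear dependence is preserved by rescaling and by limits. For all nonzero $z_2,z_3$, we thus obtain

$$
P_2L_2(\cdot,z_2)+P_3L_3(\cdot,z_3)=0
$$

for polynomials $P_2,P_3$, not both zero, with $\deg P_2<n_3$ and $\deg P_3<n_2$. This forces $L_2(\cdot,z_2)$ and $L_3(\cdot,z_3)$ to share a complex root. However, the roots of $L_t(\cdot,a)$ are $a$ times fixed numbers, which are nonzero because $L_t(0,1)=b_t$. There is no common root when $z_3/z_2$ is large, a contradiction. ∎

We next drop the polynomial form and restrict the support instead.

**Assumption 2 (Support).** The density of $D$ is positive almost everywhere on an open convex set $\Omega$ and zero outside it, and the treatments are bounded below.

A lower bound is natural for doses or prices. The density need not be smooth or bounded away from zero. Let $\mathcal Z\subset\mathbb R^{T-1}$ be the open convex set of changes that occur in $\Omega$. The lowest period-$t$ treatment among units with changes $z$ is

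$$
\underline d_t(z)=z_t+\inf\{s:(s+z_1,\dots,s+z_T)\in\Omega\}.
$$

This function is finite and convex, hence continuous. Since $\underline d_t(z)-\underline d_{t'}(z)=z_t-z_{t'}$, at most one of $\underline d_1,\dots,\underline d_T$ is constant.

The counterpart of (7) is that, for all $t,t'$ and $\theta>0$, there is a number $b(\theta)$ with

$$
E[(\eta_t-\eta_{t'})e^{-\theta S}\mid Z]=b(\theta)\,E[e^{-\theta S}\mid Z]. \tag{8}
$$

Under Model F, $b(\theta)=E[V_t-V_{t'}]$. Under Model B, $U$ and $W_1$ are bounded below because they are independent and their sum is. Then $E[\eta_te^{-\theta S}\mid Z]=E[\eta_te^{-\theta U}]\,E[e^{-\theta W_1}\mid Z]$, so that $b(\theta)=E[(\eta_t-\eta_{t'})e^{-\theta U}]/E[e^{-\theta U}]$. Cancelling an independent component from a ratio of transforms is familiar from Kotlarski (1967).

We use (8) first to pin down the responses along the lower edge of the support, and then to move inward. The second step relies on the convolution theorem of Titchmarsh (1926). It states that for integrable functions $f,g$ on $[0,\infty)$,

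$$
\inf\operatorname{supp}(f*g)=\inf\operatorname{supp}f+\inf\operatorname{supp}g,
$$

where supports are essential supports and $\inf\emptyset=\infty$.

**Proposition 5 (Nonparametric double robustness with three periods).** *Let $T\ge3$ and let Assumption 2 hold. Consider two observationally equivalent structures, each satisfying Model B or Model F, with arbitrary continuous responses that may vary over time. Then $h_t$ is constant on the support of $D_t$ for every period in which $\underline d_t$ is nonconstant, and hence for all periods but at most one.*

*Proof.* For a pair of periods $t,t'$, put

$$
g_z(x)=h_t(\underline d_t(z)+x)-h_{t'}(\underline d_{t'}(z)+x).
$$

Let $f_z$ be the density of $S-\underline d_1(z)$ given $Z=z$. Subtracting (8) for the two structures gives, with a new function $b$,

$$
\int_0^\infty e^{-\theta x}g_z(x)f_z(x)\,dx=b(\theta)\int_0^\infty e^{-\theta x}f_z(x)\,dx. \tag{9}
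$$

By considering rational $\theta$ first, we find a set $\mathcal G$ of full Lebesgue measure in $\mathcal Z$ on which (9) holds for all $\theta>0$ and all pairs. We may also require, for $z\in\mathcal G$, that $g_zf_z$ is integrable and that $f_z$ is positive almost everywhere on an interval $(0,\ell(z))$ and zero elsewhere.

*Step 1: the differences agree along the edge.* As $\theta\to\infty$, the ratio of the two integrals in (9) tends to $g_z(0)$. Indeed, $g_z$ is continuous, the contribution of $x>\epsilon$ to either integral is $O(e^{-\theta\epsilon})$, and the integral on the right is at least $e^{-\theta\epsilon/2}\int_0^{\epsilon/2}f_z$. Hence $g_z(0)$ is constant on $\mathcal G$, and on $\mathcal Z$ by continuity.

Subtract a constant from each $h_t$ so that all $h_t(\underline d_t(z))$ vanish at one common point $z$. This only shifts $b$ in (9). Then $\gamma(z)=h_t(\underline d_t(z))$ does not depend on $t$.

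*Step 2: they vanish along the edge.* Suppose that $z$ does not minimize $\underline d_1$. Choose $z'$ with $\underline d_1(z')<\underline d_1(z)$, and a vector $v$ not parallel to $z-z'$. Such a $v$ exists because $T-1\ge2$. Fix a small $\epsilon>0$. For small $|c|$, the convex function

$$
\lambda\mapsto\underline d_1\big(z'+cv+\lambda(z-z')\big)
$$

is below $\underline d_1(z)$ at $\lambda=0$ and above it at $\lambda=1+\epsilon$. It crosses this level at a unique $\lambda(c)$ in between, which is continuous in $c$ and has $\lambda(0)=1$.

We have found a nonconstant path through $z$ along which $\underline d_1$, and hence $\gamma$, is constant. Some $\underline d_t$ varies along this path, so $h_t$ equals $\gamma(z)$ on a nondegenerate interval. Every such interval contains a rational number, so only countably many values of $\gamma$ arise in this way. The minimizers of $\underline d_1$ add at most one value. A continuous function with a countable range on a connected set is constant, so $\gamma=0$. Thus each $h_t$ vanishes on the interval $I_t=\underline d_t(\mathcal Z)$.

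*Step 3: a first deviation occurs at a common depth.* Fix $t$ with $\underline d_t$ nonconstant. As $T\ge3$, there is a $t'\ne t$ with $\underline d_{t'}$ nonconstant. By (9) and the uniqueness of Laplace transforms,

$$
(g_zf_z)*f_{z'}=f_z*(g_{z'}f_{z'}),\qquad z,z'\in\mathcal G .
$$

The supports of $f_z$ and $f_{z'}$ both start at zero. Titchmarsh's theorem therefore shows that

$$
x^*=\inf\{x\in(0,\ell(z)):g_z(x)\ne0\}\in[0,\infty]
$$

is the same for all $z\in\mathcal G$.

*Step 4: there is no deviation.* We use the following observation. If $h_t(d_t)=h_{t'}(d_{t'})$ on an open connected subset of $\mathbb R^T$, both sides are constant there, since the two coordinates can be varied separately near each point.

Suppose that $x^*<\infty$. Then $g_z=0$ on $[0,x^*]$ for $z\in\mathcal G$, and for all $z\in\mathcal Z$ by continuity. If $x^*>0$, apply the observation to the open connected set

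$$
\{(\underline d_1(z)+x,\dots,\underline d_T(z)+x):z\in\mathcal Z,\ 0<x<x^*\}.
$$

Letting $x\to0$ shows that the constant is zero. Hence $h_t=0$ on $I_t+[0,x^*]$ and $h_{t'}=0$ on $I_{t'}+[0,x^*]$. If $x^*=0$, this is already known from Step 2.

A nonconstant convex function on an open convex set has no maximum. For any $z\in\mathcal G$, there is thus an $\epsilon>0$ with $\underline d_t(z)+\epsilon\in I_t$ and $\underline d_{t'}(z)+\epsilon\in I_{t'}$. Then $g_z=0$ on $[0,x^*+\epsilon]$, which contradicts the definition of $x^*$.

Therefore $x^*=\infty$, and $h_t(d_t)=h_{t'}(d_{t'})$ throughout $\Omega$ by continuity. By the observation, $h_t$ is constant on the support of $D_t$. ∎

Although the proof starts at the edge of the support, estimation need not rely on units near it. Restriction (8) says that the residual changes of two independent units $i,i'$ have a difference that is orthogonal to $\psi(Z_i,Z_{i'})e^{-\theta(S_i+S_{i'})}$ for every bounded $\psi$. These moments are linear in the responses and free of $b$, and the proof uses no other restriction. We do not derive nonparametric convergence rates.

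Two further examples show that the number of periods and the exceptional period are both sharp.

**Example 2 (Proposition 5 fails with two periods).** Let $Z$ be uniform on $(1,2)$, let $U$ be exponential with mean $1/2$, and let $V_1,V_2$ be standard normal, all independent. Put $D_1=U-\log(e^Z-1)$ and $D_2=D_1+Z$. Assumption 2 holds because $-\log(e^z-1)$ is convex, and both lower edges are nonconstant. The outcomes $Y_1=V_1$ and $Y_2=e^U+V_2$ satisfy Model B with $m=0$. Since $e^{D_2}-e^{D_1}=e^U$, they also satisfy Model F with $m(d)=e^d$ and $A=-e^{D_1}$.

**Example 3 (One period can remain unidentified).** Let $D_1$ and all subsequent increments be independent and uniform on $(0,1)$, so that the treatment is a random walk. Put $U=D_1$ and $W_t=Z_t$. With independent normal shocks, let $Y_1=D_1+V_1$ and $Y_t=V_t$ for $t\ge2$. Model B holds both with $m_1(d)=d$ and with $m_1=0$. This design satisfies the moment conditions of Proposition 4 and Assumption 2 for every $T$.

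Table 1 collects the results.

**Table 1: Responses that are doubly robustly identified**

| Maintained models | $T=2$ | $T\ge3$ |
|---|---|---|
| C or F, time-constant response | Only linear responses | Polynomials of degree $T-1$ but not $T$; no vector space with more than $T-1$ slope parameters |
| B or F | Time-constant linear responses, but not quadratic or exponential ones | Polynomials of any degree (finite moments) and all continuous responses (Assumption 2), possibly time-varying, in all periods but at most one |

## 5 Conclusion

This paper has shown that the reach of double robustness depends on why treatment changes are believed to be exogenous. If only their exogeneity is assumed, each additional period adds one parameter to the largest identifiable families, and only solutions of a constant-coefficient differential equation qualify. If changes are exogenous because an additive fixed effect is independent of the treatment shocks, a third period permits nonlinear and time-varying effects in all periods but at most one, under moment or support conditions. With two periods, neither assumption suffices even for a quadratic response.

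The lower bounds concern the worst case over designs, and a particular design may identify more. All results assume additive outcome unobservables and no dynamic effects. Whether Proposition 5 extends to treatments that are unbounded in both directions, or to nonconvex supports, remains open.

## Appendix: Construction Result

The lower bounds of Section 3 require independence from the treatment changes, which is stronger than the mean restriction (3). We obtain it by solving a version of (3) at each small frequency and removing all other frequencies.

**Proposition 6 (Hiding a response from the treatment changes).** *Let $h$ be continuous and let $\mu$ be the uniform distribution on a compact interval $I$. Suppose that one of the following holds:*

*(a) $z^*\in\mathbb R^{T-1}$ is such that $1$ and $h(\cdot+z_t^*)-h$, $t=2,\dots,T$, are linearly independent on $I$.*

*(b) $z^*=0$, $I=[0,1]$, and $h$ is the Bernoulli polynomial of degree $T$, that is, the monic polynomial with $\int_0^1h(s+a)\,ds=a^T$.*

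*Then there is a closed ball $\mathcal N$ around $z^*$ such that any $Z$ with values in $\mathcal N$ can be coupled with $(S,A)$ so that $A-h(S+Z_t)\perp Z$ for each $t=1,\dots,T$. The variable $A$ has finite variance, and the $\mu$-density of $S$ given $Z$ lies in $[1/2,3/2]$. In case (b), the distribution of $A-h(S+Z_t)$ does not depend on $t$.*

*Proof.* *Step 1: a linear system.* Let $\tau_t=\int\{h(s+z^*_t)-h(s)\}\,d\mu(s)$, which is zero in case (b). Put $g_t(s,z)=h(s+z_t)-h(s)-\tau_t$, so that $g_1=0$. Define

$$
\kappa_t(s;\omega,z)=g_t\int_0^1e^{-i\omega\lambda g_t}\,d\lambda,\qquad\text{so that}\qquad e^{-i\omega g_t}=1-i\omega\kappa_t .
$$

In case (a), let $\tilde\kappa_t=\kappa_t$. In case (b), $\kappa_t=\kappa(s;\omega,z_t)$ for a single smooth function with $\kappa(s;\omega,0)=0$. Let $\tilde\kappa_t$ then be its divided difference in the last argument at the nodes $z_1,\dots,z_t$, which is smooth even where nodes coincide. By Newton's interpolation formula, $\kappa_t$ is a combination of $\tilde\kappa_2,\dots,\tilde\kappa_t$ with coefficients depending only on $z$.

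For $t\ge2$, let $e_t(s)=\tilde\kappa_t(s;0,z^*)$. This equals $g_t(s,z^*)$ in case (a) and $h^{(t-1)}(s)/(t-1)!$ in case (b). In both cases, the $e_t$ are real, linearly independent on $I$, and have mean zero under $\mu$. Consider the following linear system in $w_2,\dots,w_T$:

$$
\int\tilde\kappa_t(s;\omega,z)\Big\{1+\sum_{j=2}^Tw_je_j(s)\Big\}\,d\mu(s)=0,\qquad t=2,\dots,T. \tag{10}
$$

At $(\omega,z)=(0,z^*)$, its matrix is the Gram matrix of the $e_j$, and its solution is zero. Hence there are $\epsilon>0$ and a closed ball $\mathcal N$ such that (10) has a unique solution $w_j(\omega,z)$ for $|\omega|\le2\epsilon$ and $z\in\mathcal N$. The solution is smooth in $\omega$, with derivatives continuous in $(\omega,z)$, and $w_j(-\omega,z)=\overline{w_j(\omega,z)}$. It also solves (10) with $\kappa_t$ in place of $\tilde\kappa_t$. Shrink $\mathcal N$ until $\sum_j\|e_j\|_\infty|w_j(0,z)|\le1/4$.

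*Step 2: a positive density.* Let $\chi$ be a smooth even function that equals one on $[-\epsilon,\epsilon]$ and has support in $(-2\epsilon,2\epsilon)$. Define $k_{j,z}$ by

$$
\int e^{i\omega y}k_{j,z}(y)\,dy=\chi(\omega)w_j(\omega,z).
$$

These functions are real and integrate to $w_j(0,z)$. They decrease faster than any power, uniformly in $z\in\mathcal N$.

For $L\ge1$, let $\rho_L$ be the density proportional to $(1+x^2/L^2)^{-2}$. Let $K$ be the density proportional to $\{\sin(\epsilon x/4)/x\}^4$, and put $\pi=K*\rho_L$. Then $\pi$ has finite variance, and its characteristic function $\hat\pi$ vanishes outside $[-\epsilon,\epsilon]$.

We have $|\rho_L'|\le2\rho_L/L$ and $\rho_L(x-y)\le(1+|y|)^4\rho_L(x)$. The mean value theorem, followed by convolution with $K$, gives

$$
|\pi(x-y)-\pi(x)|\le2L^{-1}|y|(1+|y|)^4\,\pi(x).
$$

Hence $|k_{j,z}*\pi-w_j(0,z)\pi|\le C\pi/L$, with $C$ not depending on $z$ or $L$. For large $L$, the function

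$$
p_z(s,x)=\pi(x)+\sum_{j=2}^Te_j(s)\,(k_{j,z}*\pi)(x)
$$

therefore lies between $\pi(x)/2$ and $3\pi(x)/2$. Since the $e_j$ have mean zero, it is a probability density with respect to $d\mu(s)\,dx$.

*Step 3: independence.* Given $Z=z$, draw $(S,X)$ from $p_z$. For each $t$,

$$
E\big[e^{i\omega\{X-g_t(S,z)\}}\mid Z=z\big]=\hat\pi(\omega)\int(1-i\omega\kappa_t)\Big\{1+\chi(\omega)\sum_jw_je_j\Big\}\,d\mu=\hat\pi(\omega).
$$

The last equality follows from (10) if $|\omega|\le\epsilon$, and both sides vanish otherwise. So $X-g_t(S,Z)$ has density $\pi$ given $Z$. With $A=X+h(S)$, we have $A-h(S+Z_t)=X-g_t(S,Z)-\tau_t$, and all claims follow. ∎

## References

Anselone, P. M., and Korevaar, J. (1964). Translation invariant subspaces of finite dimension. *Proceedings of the American Mathematical Society*, 15, 747–752.

Arellano, M., and Bover, O. (1995). Another look at the instrumental variable estimation of error-components models. *Journal of Econometrics*, 68, 29–51.

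Argañaraz, F., de Chaisemartin, C., and Lei, Z. (2026). Randomly assigned first-differences? arXiv:2411.03208.

Arkhangelsky, D., and Imbens, G. W. (2022). Doubly robust identification for causal panel data models. *The Econometrics Journal*, 25, 649–674.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica*, 60, 567–596.

Chernozhukov, V., Deaner, B., Gao, Y., Hausman, J., and Newey, W. K. (2026). Linear estimation of structural and causal effects for nonseparable panel data. arXiv:2607.28291.

D'Haultfœuille, X., Hoderlein, S., and Sasaki, Y. (2023). Nonparametric difference-in-differences in repeated cross-sections with continuous treatments. *Journal of Econometrics*, 234, 664–690.

Graham, B. S., and Powell, J. L. (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica*, 80, 2105–2152.

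Hausman, J. A., and Taylor, W. E. (1981). Panel data and unobservable individual effects. *Econometrica*, 49, 1377–1398.

Huber, M. (2026). When do treatment changes identify causal effects? arXiv:2606.02234.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*, 20, 69–76.

Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *Journal of Business & Economic Statistics*, 30, 67–80.

Newey, W. K., and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. *Econometrica*, 71, 1565–1578.

Titchmarsh, E. C. (1926). The zeros of certain integral functions. *Proceedings of the London Mathematical Society*, s2-25, 283–302.
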